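\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Transport of Mass across the Degenerate Hyperplanes in
Anisotropic Consensus-based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Fokker--Planck equation of anisotropic consensus-based
optimization, mass can cross the coordinate hyperplanes through the
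consensus point only because they move. We ask on which side the mass
ends up. We consider smooth objectives of polynomial growth, bounded
initial densities with finite fourth moment, and solutions that converge
to a Dirac mass. For every drift $\lambda>0$ and noise $\sigma>0$, we
derive an asymptotic formula for the velocity of the consensus point.
If $2\lambda>3\sigma^2$, both sides of each hyperplane keep a positive
share of the mass. If $\sigma^2<2\lambda<3\sigma^2$ and the amplitudes in
the formula are nonzero, the rescaled solution tends to a product of
inverse-gamma laws on a single orthant. If $2\lambda<\sigma^2$, the
velocity is $t^{-1}e^{-\lambda t}(P(\log t)+o(1))$, where $P$ is periodic
with mean zero. Whenever $P_i\not\equiv0$, asymptotically all the mass
passes back and forth across the $i$-th hyperplane forever. At
$2\lambda=\sigma^2$, the modulation is periodic in $\log\log t$.
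For sufficiently concentrated data satisfying an explicit asymmetry
condition, we prove that the solution converges to a Dirac mass and that
the one-sided collapse and the oscillations do occur.
\end{abstract}

\maketitle

\noindent{\small\textbf{MSC (2020):} 35B40, 35K65, 35Q84, 60H10, 90C26}

\noindent{\small\textbf{Keywords:} Consensus-based optimization,
Degenerate diffusion, Self-similar collapse, Log-periodic oscillations}

\section{Introduction}

Consensus-based optimization (CBO), proposed in \cite{PTTM}, minimizes a
function $L:\R^d\to\R$ by moving a population of particles toward a
weighted average of their positions. In the anisotropic version
\cite{CJLZ}, each coordinate of a particle is perturbed in proportion to
its distance from the same coordinate of that average. For
$\lambda,\sigma,\beta>0$ and $w=e^{-\beta L}$, the mean-field density
solves
\begin{equation}\label{pde}
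\partial_t\rho=\lambda\nabla\cdot\big((x-m(t))\rho\big)
+\frac{\sigma^2}{2}\sum_{i=1}^d\partial_{ii}\big((x_i-m_i(t))^2\rho\big),
\qquad m(t)=\frac{\int xw\,d\rho_t}{\int w\,d\rho_t}.
\end{equation}
Li and Huang \cite{LH} proved that \eqref{pde} has a unique global weak
solution for bounded initial densities with finite fourth moment. They
identified it with the law of the McKean--Vlasov process
\[
dX_i=-\lambda(X_i-m_i(t))\,dt+\sigma(X_i-m_i(t))\,dB^i_t,
\qquad i=1,\dots,d;
\]
see also \cite{GHV}. The main obstacle in their analysis is that the
$i$-th diffusion coefficient vanishes on the moving hyperplane
$\{x_i=m_i(t)\}$.

The normal drift vanishes there too. A hyperplane at rest is therefore a
barrier, and the mass
\[
M_i(t):=\rho_t\big(\{x:x_i>m_i(t)\}\big)
\]
changes only through the motion of the consensus point. This suggests the
question studied here: \emph{as the solution collapses to a point and the
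hyperplanes come to rest, on which side of them does the mass end up?}
We show that there are three different answers, separated by the
thresholds $2\lambda=3\sigma^2$ and $2\lambda=\sigma^2$.

Earlier work on the long-time behavior of CBO gives upper bounds on the
spread of the solution. Exponential decay of the variance was proved in
\cite{CCTT,CJLZ} under conditions on the parameters and the data.
Convergence to a global minimizer, up to a prescribed accuracy, was
proved in \cite{FKR} for $2\lambda>\sigma^2$. For finitely many particles,
see \cite{GHKV,GHN}. For the isotropic equation, Fornasier and Sun
\cite{FS} studied positivity, and Sun \cite{Sun} showed that motion of the
consensus point makes the solution smooth. To our knowledge, neither the
exact rate of this motion nor the shape of the collapsing solution has
been determined. When $2\lambda<\sigma^2$, the variance grows
exponentially, so an argument based on its decay is not available.

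To describe the mechanism, set $Y=X-m$ and $v=-m'$. Then
\begin{equation}\label{frame}
dY_i=(v_i(t)-\lambda Y_i)\,dt+\sigma Y_i\,dB_t^i,
\qquad \E[Y_i\,w(X)]=0 .
\end{equation}
For a prescribed constant $v_i>0$, the first equation is the wealth model
of Bouchaud and M\'ezard \cite{BM}, whose equilibrium is an inverse-gamma
law. Torregrossa and Toscani \cite{TT} studied it with mass on both sides
of the degenerate point, and its relation to CBO is noted in \cite{Sun}.
Here, however, $v$ is unknown. It is fixed by the second equation in
\eqref{frame}, and it is driven by an exponentially small fraction of the
particles.

Suppose that $b:=\sigma^2/2-\lambda>0$. The first moment of $Y_i$ is then
carried by rare particles whose logarithmic distance from the hyperplane
grows at speed $b$. A displacement of the hyperplane at time $s$ creates
first moment at distance about $e^{-\lambda s}$. This contribution leaves
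the range of the weight $w$ when $b(t-s)=\lambda s$, that is, at time
$t=s/\theta$ with $\theta=1-2\lambda/\sigma^2$. The hyperplane must then
move again to restore the balance in \eqref{frame}. Each displacement is
thus repeated at the times $s/\theta,s/\theta^2,\dots$, and we prove that
these echoes persist. Log-periodic asymptotics are classical for linear
equations with proportional delay \cite{KM}. Our main task is to derive
such an equation from \eqref{pde}, with errors that are summable over all
the echoes.

We now state the hypotheses and the results.

\begin{assump}\label{ass}
The function $L$ is smooth, each of its derivatives grows at most
polynomially, and $c_1|x|^k-c_2\le L(x)\le c_2(1+|x|^k)$ for some
$c_1,c_2,k>0$. The initial datum $\rho_0$ is a bounded probability density
with finite fourth moment.
\end{assump}

Under this assumption the results of \cite{LH} apply, and $w$ is a
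positive Schwartz function.

\begin{definition}[Consensus]
The solution \emph{reaches consensus at} $x_\infty\in\R^d$ if
$\rho_t\to\delta_{x_\infty}$ narrowly as $t\to\infty$.
\end{definition}

We use the constants
\[
\mu=\lambda+\frac{\sigma^2}{2},\qquad q=\frac{\mu}{\sigma^2},\qquad
\gamma=\frac{\sigma^2q^2}{2},\qquad b=\frac{\sigma^2}{2}-\lambda,\qquad
\theta=\frac{2b}{\sigma^2}.
\]
The two thresholds correspond to $q=2$ and $q=1$. For $\kappa>0$, let
$Z^\kappa$ be a random vector in $(0,\infty)^d$ with independent
inverse-gamma components, each of density proportional to
$z^{-1-\kappa}e^{-2/(\sigma^2z)}$. The component-wise product of vectors
is written $\odot$.

\begin{theorem}[Two-sided and one-sided collapse]\label{thm1}
Let Assumption~\ref{ass} hold, let $2\lambda>\sigma^2$, and suppose that
the solution reaches consensus at $x_\infty$. Put
\[
R(t)=\begin{cases}
e^{-(2\lambda-\sigma^2)t},&2\lambda\ge3\sigma^2,\\
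(1+t)^{-1/2}e^{-\gamma t},&\sigma^2<2\lambda<3\sigma^2.
\end{cases}
\]
Then $v(t)/R(t)$ converges to a vector $\alpha\in\R^d$, given in
\eqref{alpha}. If $2\lambda\ge3\sigma^2$, then $\alpha_i\ne0$ if and only
if $\partial_iL(x_\infty)\ne0$. Moreover:
\begin{enumerate}[(i)]
\item If $2\lambda>3\sigma^2$, then $e^{\mu t-\sigma B^i_t}Y_i(t)$
converges almost surely to a finite nonzero limit, and $M_i(t)$ converges
to a number in $(0,1)$.
\item If $2\lambda\le3\sigma^2$ and $\alpha_i\ne0$, then almost surely
$Y_i(t)$ has the sign of $\alpha_i$ for all large $t$. In particular,
$M_i(t)$ tends to $0$ or to $1$.
\item If $2\lambda<3\sigma^2$, then $Y(t)/R(t)$ converges in law to
$\alpha\odot Z^{q(2-q)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Oscillating collapse]\label{thm2}
Let Assumption~\ref{ass} hold, let $2\lambda\le\sigma^2$, and suppose that
the solution reaches consensus. Put
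\[
\begin{array}{llll}
R(t)=\dfrac{e^{-\lambda t}}{2+t},&\Upsilon(t)=\log t,&
\ell=\log\dfrac1\theta,&\text{if }2\lambda<\sigma^2,\\[3mm]
R(t)=\dfrac{e^{-\lambda t}}{(2+t)\log^2(2+t)},&\Upsilon(t)=\log\log t,&
\ell=\log2,&\text{if }2\lambda=\sigma^2.
\end{array}
\]
There is a continuous $\ell$-periodic function $P:\R\to\R^d$ such that,
for every $\varphi\in C_b(\R^d)$,
\begin{equation}\label{osc}
\frac{v(t)}{R(t)}-P(\Upsilon(t))\to0,\qquad
\E\varphi\Big(\frac{Y(t)}{R(t)}\Big)
-\E\varphi\big(P(\Upsilon(t))\odot Z^1\big)\to0
\end{equation}
as $t\to\infty$. If $2\lambda<\sigma^2$, then $P$ has mean zero. In either
case, if $P_i$ takes both signs, then
\[
\liminf_{t\to\infty}M_i(t)=0,\qquad\limsup_{t\to\infty}M_i(t)=1,
\]
and almost surely $Y_i$ changes sign at arbitrarily large times.
\end{theorem}

The amplitudes $\alpha_i$ and $P_i$ vanish if $L$ and $\rho_0$ are even in
$x_i$. To give a condition under which they do not, let $e_i$ be the
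$i$-th coordinate vector and define, for $1<q<2$,
\[
D_i^\pm(x)=\int_0^\infty\frac{w(x\pm ye_i)-w(x)}{w(x)\,y^q}\,dy .
\]
For $x_0\in\R^d$ and a random vector $\xi$, set
\begin{equation}\label{Delta}
\Delta_i=\begin{cases}
D_i^+(x_0)\,\E(\xi_i)_+^q-D_i^-(x_0)\,\E(\xi_i)_-^q,&1<q<2,\\[1mm]
\displaystyle\frac{\E|\xi_i|}{2}\int_0^\infty
\frac{w(x_0+ye_i)-w(x_0-ye_i)}{w(x_0)\,y}\,dy-\E[\xi_i\log|\xi_i|],&q\le1.
\end{cases}
\end{equation}

\begin{theorem}[Nonvanishing of the amplitudes]\label{thm3}
Let $L$ be as in Assumption~\ref{ass}, and let $\lambda,\sigma,\beta>0$.
Let $\xi$ have mean zero, a bounded density and a finite fourth moment,
and let $\rho_0$ be the law of $x_0+\eps\xi$. For all sufficiently small
$\eps>0$ the solution reaches consensus, and $x_\infty\to x_0$ as
$\eps\to0$. If $2\lambda<3\sigma^2$ and $\Delta_i\neq0$, then for all
sufficiently small $\eps$:
\begin{enumerate}[(i)]
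\item $\alpha_i\ne0$ when $2\lambda>\sigma^2$;
\item $P_i$ takes both signs when $2\lambda\le\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $L(x)=|x|^2$, $\xi$ is standard Gaussian and $x_0$ has no zero
coordinate, then every $\Delta_i$ is nonzero. All three types of behavior
therefore occur for this objective. We do not claim that every solution
reaches consensus, or that the amplitudes are nonzero for generic data
that are not concentrated.
\end{remark}

The inverse-gamma laws enter through the following identity \cite{Duf}.

\begin{theorem}[Dufresne]\label{duf}
For $\nu>0$ and a standard real Brownian motion $B$, the integral
$\int_0^\infty e^{\sigma B_s-\nu s}\,ds$ has the law of $Z_1^\kappa$ with
$\kappa=2\nu/\sigma^2$.
\end{theorem}

Section~\ref{sec2} contains the estimates that hold for all parameters.
Theorem~\ref{thm1} is proved in Section~\ref{sec3}. In Section~\ref{sec4}
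we derive the delay equation for $2\lambda\le\sigma^2$, and in
Section~\ref{sec5} we use it to prove Theorems~\ref{thm2} and~\ref{thm3}.

\section{A Priori Estimates in the Moving Frame}\label{sec2}

We allow the initial datum to be prescribed at any time $t_0\ge0$. The
letters $C,c$ denote positive constants that may change from line to line,
and $g_V$ is the centered Gaussian density on $\R$ with variance $V$. Set
\[
\cE^i_{s,t}=e^{-\mu(t-s)+\sigma(B^i_t-B^i_s)},\qquad
\psi(p)=\frac{\sigma^2}{2}p(2q-p)=p\lambda-\frac{\sigma^2}{2}p(p-1).
\]
Then $\E(\cE^i_{s,t})^p=e^{-\psi(p)(t-s)}$, and $\psi(1)=\lambda$,
$\psi(q)=\gamma$, $\psi(2)=2\lambda-\sigma^2$.

We begin with a formula for the velocity. The differentiability of $m$ is
obtained as in \cite[Proposition 2.2]{Sun}.

\begin{lemma}[Velocity of the consensus point]\label{lem:vel}
The function $m$ is $C^1$, and
$v_i=-\E[Y_i\Lambda_i(m,Y)]/\E w(X)$, where
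\[
\Lambda_i(m,y)=\sum_{j=1}^d\Big(\frac{\sigma^2}{2}y_j^2\partial_{jj}w(m+y)
-\lambda y_j\partial_jw(m+y)\Big)+\sigma^2y_i\partial_iw(m+y).
\]
If $|m(t)|\le K$ and $\E w(X(t))\ge1/K$, then
\begin{equation}\label{vbound}
|v(t)|\le C_K\,\E\min\{|Y(t)|^2,1\}.
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, $\E w(X)$ and $\E[X_iw(X)]$ are $C^1$ in time. The
quotient rule gives
\[
m_i'\,\E w(X)=-\lambda\E[Y_iw(X)]+\E[Y_i\Lambda_i(m,Y)],
\]
and the first term on the right vanishes by the definition of $m$. Since
$w$ is a Schwartz function and $\Lambda_i(m,0)=0$, we have
$|y_i\Lambda_i(m,y)|\le C_K\min\{|y|^2,1\}$ for $|m|\le K$.
\end{proof}

In particular, \eqref{frame} holds, and for $t\ge s\ge t_0$,
\begin{equation}\label{voc}
Y_i(t)=\cE^i_{s,t}Y_i(s)+\int_s^t\cE^i_{r,t}\,v_i(r)\,dr .
\end{equation}
Since $2q>1$, the next lemma applies for every $\lambda,\sigma>0$.

\begin{lemma}[Stability of consensus]\label{lem:stab}
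Let $1<p\le2$ with $p<2q$, and put $N_p(t)=\sum_i\|Y_i(t)\|_{L^p}$. For
each $K$ there are $\eta,C>0$ such that, if $|m(t_0)|\le K$ and
$N_p(t_0)\le\eta$, then the solution reaches consensus and
\begin{equation}\label{stab}
N_p(t)^p+|v(t)|\le CN_p(t_0)^p\,e^{-\psi(p)(t-t_0)},\qquad t\ge t_0.
\end{equation}
Every solution that reaches consensus satisfies
$N_p(t)^p+|v(t)|\le Ce^{-\psi(p)t}$, with $C$ depending on the solution.
\end{lemma}

\begin{proof}
Let $\nu=\psi(p)/p>0$. Minkowski's inequality in \eqref{voc} gives
\begin{equation}\label{mink}
N_p(t)\le e^{-\nu(t-t_0)}N_p(t_0)+d\int_{t_0}^te^{-\nu(t-s)}|v(s)|\,ds.
\end{equation}
Take $\eta\le1/2$, and consider the largest interval on which
$|m|\le K+1$ and $N_p(t)\le2N_p(t_0)e^{-\nu(t-t_0)}$. There
$\PP(|Y|\le2)\ge1/2$, so $\E w(X)\ge c$, and \eqref{vbound} yields
$|v|\le CN_p^p$. As $p>1$, it follows that
\[
e^{\nu(t-t_0)}N_p(t)\le N_p(t_0)+CN_p(t_0)^p,\qquad
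|m(t)-m(t_0)|\le CN_p(t_0)^p .
\]
For small $\eta$ both defining bounds are strictly improved, so the
interval is $[t_0,\infty)$. This proves \eqref{stab}. Hence $m$ converges
and $Y\to0$ in $L^p$.

If the solution reaches consensus at $x_\infty$, then $m\to x_\infty$,
$\E w(X)\to w(x_\infty)$, and $Y\to0$ in probability. Thus $v\to0$ by
\eqref{vbound}, and $N_p\to0$ by \eqref{mink}. The first assertion then
applies from a sufficiently late time.
\end{proof}

From now on the solution reaches consensus at $x_\infty$. Define
\[
W=e^{\lambda t}Y,\qquad u=e^{\lambda t}v,\qquad
U(t)=1+\|W(t_0)\|_{L^2}+\int_{t_0}^t|u(s)|\,ds,
\]
so that $dW_i=u_i\,dt+\sigma W_i\,dB^i_t$. Given $X(t_0)$, the coordinates
$W_i(t)$ are independent, and their absolute first moments are at most
$|W_i(t_0)|+\int_{t_0}^t|u_i|$. Therefore
\begin{equation}\label{first}
\E|W_i(t)|\le U(t),\qquad \E|W_i(t)W_j(t)|\le U(t)^2\quad(i\ne j).
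\end{equation}
This allows us to replace $w$ by its restrictions to the coordinate axes
through $x_\infty$. Set
\[
\omega_i(y)=\frac{w(x_\infty+ye_i)}{w(x_\infty)},\qquad
G_i(y)=(\lambda-\sigma^2)y^2\omega_i'(y)-\frac{\sigma^2}{2}y^3\omega_i''(y).
\]

\begin{lemma}[Reduction to the axes]\label{lem:axes}
If $|m|\le K$ and $\E w(X)\ge1/K$ on $[t_0,\infty)$, then
\[
|v_i-\E G_i(Y_i)|+|\E[Y_i\omega_i(Y_i)]|
\le C_Ke^{-\lambda t}U(t)\big(e^{-\lambda t}U(t)+|m(t)-x_\infty|\big).
\]
\end{lemma}

\begin{proof}
The functions $\Lambda_i(m,y)$ and $w(m+y)$ are bounded and Lipschitz on
$\{|m|\le K\}\times\R^d$. Replacing $(m,Y)$ by $(x_\infty,Y_ie_i)$ changes
them by at most $C(|m-x_\infty|+\sum_{j\ne i}|Y_j|)$. Also,
\[
|\E w(X)-w(x_\infty)|\le C(|m-x_\infty|+\E|Y|).
\]
Since $G_i(y)=-y\Lambda_i(x_\infty,ye_i)/w(x_\infty)$, the claim follows
from Lemma~\ref{lem:vel}, the identity $\E[Y_iw(X)]=0$, and \eqref{first}.
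\end{proof}

Let $T_rF(y)=\E F(y\cE^i_{0,r})$ be the semigroup associated with a
hyperplane at rest.

\begin{lemma}[Duhamel formula]
If $F\in C^1(\R)$ and $F'$ grows at most linearly, then
\begin{equation}\label{duh}
\E F(Y_i(t))=\E\,T_{t-t_0}F(Y_i(t_0))
+\int_{t_0}^tv_i(s)\,\E\,(T_{t-s}F)'(Y_i(s))\,ds.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{voc}, the path $s\mapsto\cE^i_{s,t}Y_i(s)$ is $C^1$ with
derivative $\cE^i_{s,t}v_i(s)$. Apply the chain rule to $F$ along this
path, and use the independence of $\cE^i_{s,t}$ and $Y_i(s)$.
\end{proof}

The last lemma of this section recovers the shape of the solution from
the velocity.

\begin{lemma}[Limit profile]\label{lem:prof}
Let $t_0=0$ and $0<\nu<\mu$. Let $R>0$ be continuous, with
$R(t-s)/R(t)\to e^{\nu s}$ for each $s\ge0$ and
$R(t-s)/R(t)\le C(1+s)^3e^{\nu s}$ for $0\le s\le t$. Suppose that
$v(t)/R(t)-\alpha(t)\to0$, where $\alpha(\cdot)$ is bounded and
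$\alpha(t)-\alpha(t-s)\to0$ for each $s$. Then, for
$\varphi\in C_b(\R^d)$,
\[
\E\varphi\big(Y(t)/R(t)\big)-\E\varphi\big(\alpha(t)\odot Z^\kappa\big)\to0,
\qquad\kappa=2(\mu-\nu)/\sigma^2.
\]
\end{lemma}

\begin{proof}
Take $s=0$ in \eqref{voc} and divide by $R(t)$. The first term tends to
zero almost surely, because $1/R(t)\le C(1+t)^3e^{\nu t}$. By time reversal
of the Brownian motion, the vector of integral terms has the same law as
\[
\Big(\int_0^te^{\sigma B^i_s-\mu s}\,\frac{v_i(t-s)}{R(t)}\,ds\Big)_{i\le d}.
\]
By dominated convergence, the difference between the $i$-th entry and
$\alpha_i(t)\int_0^\infty e^{\sigma B_s^i-(\mu-\nu)s}ds$ tends to zero
almost surely. Theorem~\ref{duf} and the boundedness of $\alpha(\cdot)$
conclude the proof.
\end{proof}

\section{Two-sided and one-sided collapse}\label{sec3}

In this section $q>1$, $t_0=0$ and $p=\min\{q,2\}$, and $R$ is the rate in
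Theorem~\ref{thm1}. Its exponential factor is $e^{-\psi(p)t}$. We first
examine the semigroup. Put $\Psi_i(y)=j_i^+y_+^p+j_i^-y_-^p$, where
\[
j_i^\pm=\begin{cases}
-\beta(\lambda-\sigma^2)\,\partial_iL(x_\infty),&q>2,\\
-\tfrac12\beta(\lambda-\sigma^2)\,\partial_iL(x_\infty),&q=2,\\
\pm\sigma(q-1)^2(8\pi)^{-1/2}D_i^\pm(x_\infty),&1<q<2.
\end{cases}
\]

\begin{lemma}[Semigroup asymptotics]\label{lem:semi}
As $r\to\infty$, we have $T_rG_i/R(r)\to\Psi_i$ and
$(T_rG_i)'/R(r)\to\Psi_i'$ pointwise. For all $r\ge0$,
\[
|T_rG_i(y)|\le CR(r)|y|^p,\qquad|(T_rG_i)'(y)|\le CR(r)|y|^{p-1}.
\]
\end{lemma}

\begin{proof}
Since $y(T_rG_i)'=T_r(yG_i')$, it suffices to study $T_rF$ for $F=G_i$ and
$F=yG_i'$. Both are Schwartz functions vanishing to second order at $0$.
Let $y\ne0$ and $\pm=\sgn y$.

If $q\ge2$, write $F(y)=y^2F_0(y)$. Completing the square gives
\[
T_rF(y)=y^2e^{-\psi(2)r}\,\E F_0\big(ye^{(2-q)\sigma^2r+\sigma B_r}\big).
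\]
The expectation is bounded. It tends to $F_0(0)$ if $q>2$, and to
$F_0(0)/2$ if $q=2$. For $F=G_i$ we have
$F_0(0)=(\lambda-\sigma^2)\omega_i'(0)$, and for $F=yG_i'$ we have twice
this value. Finally, $\omega_i'(0)=-\beta\partial_iL(x_\infty)$.

If $1<q<2$, completing the square gives instead
\[
T_rF(y)=|y|^qe^{-\gamma r}\int_\R F(\pm e^z)e^{-qz}
g_{\sigma^2r}(z-\log|y|)\,dz .
\]
The function $F(\pm e^z)e^{-qz}$ is bounded and integrable. This yields
the bounds, and
\[
\frac{T_rF(y)}{R(r)}\longrightarrow
\frac{|y|^q}{\sigma\sqrt{2\pi}}\int_0^\infty F(\pm x)\,x^{-q-1}\,dx .
\]
Two integrations by parts, with $\lambda=\sigma^2(q-\frac12)$, show that
the last integral equals $\pm\frac12\sigma^2(q-1)^2D_i^\pm(x_\infty)$ for
$F=G_i$. For $F=yG_i'$ it equals $q$ times this value.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm1}.}
By Lemma~\ref{lem:stab}, $|v(s)|\le Ce^{-\psi(p)s}$ and
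$\E|Y_i(s)|^{p-1}\le Ce^{-cs}$. Applying \eqref{duh} to $F(y)=y_\pm^p$
therefore shows that the following limits exist:
\begin{equation}\label{Apm}
A_i^\pm:=\lim_{t\to\infty}e^{\psi(p)t}\,\E(Y_i(t))_\pm^p
=\E(Y_i(0))^p_\pm\pm p\int_0^\infty e^{\psi(p)s}v_i(s)\,
\E(Y_i(s))_\pm^{p-1}\,ds .
\end{equation}

\medskip\noindent\textbf{The velocity.}
We have $\lambda<\psi(p)<2\lambda$. For $1<q<2$, the second inequality
reads $q^2-4q+2<0$. Hence $U$ is bounded,
$|m-x_\infty|\le Ce^{-\lambda t}$, and Lemma~\ref{lem:axes} gives
$v_i=\E G_i(Y_i)+o(R(t))$.

Now take $F=G_i$ in \eqref{duh} and divide by $R(t)$. Since
$R(t-s)/R(t)\le(1+s)^{1/2}e^{\psi(p)s}$, Lemma~\ref{lem:semi} bounds the
integrand by $C(1+s)^{1/2}e^{-cs}$. Dominated convergence yields
\begin{equation}\label{alpha}
\frac{v_i(t)}{R(t)}\to\E\Psi_i(Y_i(0))
+\int_0^\infty e^{\psi(p)s}v_i(s)\,\E\Psi_i'(Y_i(s))\,ds
=j_i^+A_i^++j_i^-A_i^-=:\alpha_i .
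\end{equation}
Let $\widetilde Y$ be given by \eqref{voc}, with the same $v$ and $B$ and
an independent copy of $Y(0)$. Then
\[
e^{-\psi(p)t}\,\E|Y_i(0)-\widetilde Y_i(0)|^p
=\E|Y_i(t)-\widetilde Y_i(t)|^p\le2^p\,\E|Y_i(t)|^p .
\]
Thus $A_i^++A_i^->0$, which proves the criterion for $\alpha_i\ne0$ when
$q\ge2$.

\medskip\noindent\textbf{The distribution of mass.}
By \eqref{voc},
\begin{equation}\label{Xi}
e^{\mu t-\sigma B^i_t}Y_i(t)
=Y_i(0)+\int_0^te^{\mu s-\sigma B^i_s}v_i(s)\,ds .
\end{equation}
If $q>2$, then $\psi(2)>\mu$. The integral converges almost surely to a
variable $\Sigma_i$, independent of $Y(0)$, with
$|\Sigma_i|\le C\int_0^\infty e^{-(\psi(2)-\mu)s-\sigma B^i_s}ds$. By
Theorem~\ref{duf}, $\PP(|\Sigma_i|<\eta)>0$ for every $\eta>0$. The
variable $Y_i(0)$ has a density, and it takes both signs because
$\E[Y_i(0)w(X(0))]=0$. Hence $Y_i(0)+\Sigma_i$ is almost surely nonzero and
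takes each sign with positive probability. This proves (i).

If $q\le2$ and $\alpha_i\ne0$, the integral in \eqref{Xi} tends almost
surely to $\sgn(\alpha_i)\,\infty$. For $q<2$ this follows from
$\gamma<\mu$. For $q=2$ it follows from $\psi(2)=\mu$ and
$\int_0^\infty e^{-\sigma B^i_s}ds=\infty$. This proves (ii).

Finally, (iii) is Lemma~\ref{lem:prof} with $\nu=\gamma$, for which
$\kappa=q(2-q)$.\qed

\section{The delay equation}\label{sec4}

We now assume $q\le1$, so that $b\ge0$ and $0\le\theta<1$. We treat two
situations at once.
\begin{enumerate}
\item[(A)] We have $t_0=0$ and a fixed solution that reaches consensus.
Constants may depend on this solution.
\item[(B)] We take the data of Theorem~\ref{thm3}, with $\eps$ small, and
prescribe them at the time $t_0=\lambda^{-1}\log(1/\eps)$. Constants are
independent of $\eps$.
\end{enumerate}
In (B), the condition $\E\xi=0$ gives $m(t_0)=x_0+O(\eps^2)$. Thus
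$W(t_0)=\xi+O(\eps)$, with a deterministic error. By Lemma~\ref{lem:stab}
the solution reaches consensus, $x_\infty\to x_0$, and
Lemma~\ref{lem:axes} applies with a uniform $K$. Since $\psi(p)\le p\lambda$
for $p\ge1$, in both situations we have
\begin{equation}\label{crude}
U(t_0)\le C,\qquad|v(t)|\le C_pe^{-\psi(p)t}
\end{equation}
for any fixed $p\in(1,2q)$. We use this for only one value of $p$.

We fix $\theta'\in(\theta,1)$ and set $u=0$ before $t_0$. All $O$-terms
below are valid for $t\ge\max\{t_0,C\}$, hence for all $t\ge t_0$ in (B).

\subsection{Growth and localization estimates}

\begin{lemma}[Subexponential growth]\label{lem:growth}
For $t\ge t_0$, we have $|u(t)|+U(t)\le\exp(C\log^2(2+t))$.
\end{lemma}

\begin{proof}
Since $(1-\theta)\sigma^2/2=\lambda$, we can choose $p\in(1,2)$ such that
\[
\delta:=(p-1)\big(\lambda-p(1-\theta')\sigma^2/2\big)>0.
\]
Applying \eqref{crude} with an exponent sufficiently close to $1$, we get
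$U(t)^p\le Ce^{\delta t}$.

Let $s_t=\max\{t_0,\theta't\}$, and let $Y_i'$ and $Y_i''$ be the two terms
of \eqref{voc} with $s=s_t$. By \eqref{first} and Minkowski's inequality,
\[
\E|Y_i'|\le e^{-\lambda t}U(s_t),\qquad
\|Y_i''\|_{L^p}\le e^{-\lambda t+(p-1)(1-\theta')\sigma^2t/2}\,U(t).
\]
Since $\min\{(y'+y'')^2,1\}\le2|y'|+2|y''|^p$, estimate \eqref{vbound}
gives
\[
|u(t)|\le CU(s_t)+Ce^{-\delta t}U(t)^p\le CU(s_t).
\]
Hence $U(t)\le C(1+t)U(s_t)$. After at most $C\log(2+t)$ iterations, the
argument of $U$ is at most $\max\{t_0,1\}$, where $U\le C$.
\end{proof}

We now fix a coordinate $i$ and omit it from $u,W,Y,G,\omega$. We need to
know that the forcing $u$ acts at distance $e^{-\lambda s+o(s)}$ from the
hyperplane. As in the translation estimates of \cite{LH}, we cut out a
thin strip around the hyperplane. No bound on the density that is uniform
in time is available, so we control the strip by It\^o's formula.

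\begin{lemma}[Localization]\label{lem:loc}
Let $t\ge\max\{t_0,1\}$, and let $\Theta\in C^1([t_0,t]\times\R)$ satisfy
$|\Theta|+|\partial_s\Theta|+|y\partial_y\Theta|\le C$. Put
\[
\Theta^*(s)=\sup\big\{|\Theta(s,y)|:\ \big|\log|y|\big|\le2t^{1/10}\big\}.
\]
Then
\[
\Big|\int_{t_0}^tu(s)\,\E\Theta(s,W(s))\,ds\Big|
\le\int_{t_0}^t|u(s)|\,\Theta^*(s)\,ds+Ct^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\delta=\exp(-t^{1/10})$. Choose $\chi\in C_c^\infty((-1,1))$ with
$0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. The function
$\Phi(s,y)=\int_0^y\chi(z/\delta)\Theta(s,z)\,dz$ satisfies
\[
|\Phi|+|\partial_s\Phi|+|y\partial_y\Phi|+|y^2\partial_{yy}\Phi|\le C\delta.
\]
It\^o's formula for $\Phi(s,W(s))$ therefore gives
\[
\Big|\int_{t_0}^tu(s)\,\E\big[\chi(W(s)/\delta)\Theta(s,W(s))\big]\,ds\Big|
\le C(1+t)\delta .
\]
The remaining part $(1-\chi(y/\delta))\Theta(s,y)$ is bounded in absolute
value by $\Theta^*(s)$ for $|y|\le1/\delta$. By \eqref{first}, the event
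$|W(s)|>1/\delta$ has probability at most $\delta U(t)$, so it contributes
at most $C\delta U(t)^2$. Lemma~\ref{lem:growth} shows that both errors
are at most $Ct^{-3}$.
\end{proof}

\subsection{The delay kernel}

Introduce the semigroup $\widetilde T_rF(y)=\E F(ye^{br+\sigma B_r})$, with
generator $\mathcal A=b\,y\partial_y+\frac{\sigma^2}{2}(y\partial_y)^2$.
Completing the square gives
\[
T_r(yF)=e^{-\lambda r}y\,\widetilde T_rF,\qquad
(T_rF)'=e^{-\lambda r}\widetilde T_rF'.
\]
Thus \eqref{duh} and Lemmas~\ref{lem:axes} and~\ref{lem:growth} yield
\begin{equation}\label{exact}
u(t)=I(t)+\int_{t_0}^tu(s)\,\E\,\widetilde T_{t-s}G'(e^{-\lambda s}W(s))\,ds
+O(e^{-\lambda t/2}),
\end{equation}
where, with $W_0=W(t_0)$,
\[
I(t)=\E\big[W_0\,\widetilde T_{t-t_0}(G/y)(e^{-\lambda t_0}W_0)\big].
\]

A direct computation shows that $G/y=-\mathcal A\omega$ and
$G'=-\mathcal A(\omega+y\omega')$. Both have the form $-\mathcal AF$ for a
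Schwartz function $F$ with $F(0)=1$. For such an $F$, put
\[
n^\pm(z)=-(\mathcal AF)(\pm e^z),\qquad
z_\pm=-\int_\R z\,\partial_z[F(\pm e^z)]\,dz .
\]
Then $|n^\pm(z)|\le Ce^{-|z|}$, and integration by parts gives
\begin{equation}\label{mom}
\int n^\pm\,dz=b,\qquad\int zn^\pm\,dz=bz_\pm-\frac{\sigma^2}{2},\qquad
\int z^2n^\pm\,dz=-\sigma^2z_\pm\ \ \text{if }b=0 .
\end{equation}
Let $x_{s,t}=\lambda s-b(t-s)=\frac{\sigma^2}{2}(s-\theta t)$. For $y\ne0$,
$\pm=\sgn y$ and $s<t$,
\begin{equation}\label{kernel}
\begin{aligned}
\widetilde T_{t-s}(-\mathcal AF)(e^{-\lambda s}y)
&=\E\,n^\pm\big(\log|y|-x_{s,t}+\sigma B_{t-s}\big)\\
&=\int n^\pm(z)\,g_{\sigma^2(t-s)}\big(x_{s,t}+z-\log|y|\big)\,dz .
\end{aligned}
\end{equation}
Finally, set $J_t=\{s\ge0:|s-\theta t|\le t^{3/5}\}$, and define
\[
\begin{array}{llll}
H(s,t)=\dfrac1t\,g_{a/t}\Big(\log\dfrac{s}{\theta t}\Big),&
a=\dfrac{2\lambda}{b^2},&\eta_t=t^{-9/10},&\text{if }q<1,\\[3mm]
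H(s,t)=\dfrac{\lambda s}{2t}\,g_{\sigma^2t}(\lambda s),&&
\eta_t=t^{-7/5},&\text{if }q=1.
\end{array}
\]

\begin{proposition}[Delay equation]\label{prop:delay}
In both (A) and (B),
\begin{equation}\label{delay}
u(t)=I(t)+\int_{J_t}u(s)H(s,t)\,ds
+O\Big(\eta_t\int_{J_t}|u(s)|\,ds+t^{-3}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Theta(s,y)=\widetilde T_{t-s}G'(e^{-\lambda s}y)-H(s,t)$. The operator
$\widetilde T_r$ is a contraction for the supremum norm and commutes with
$y\partial_y$. Also, $H$ and $\partial_sH$ are bounded uniformly in
$t\ge1$. Thus Lemma~\ref{lem:loc} applies to $\Theta$. We estimate
$\Theta^*$, so let $|\log|y||\le2t^{1/10}$.

If $s\notin J_t$, then $|x_{s,t}|\ge\sigma^2t^{3/5}/2$. The first line of
\eqref{kernel} and the Gaussian tail bound show that the first term of
$\Theta$ is $O(\exp(-ct^{1/5}))$. The same bound holds for $H(s,t)$.

If $s\in J_t$ and $q<1$, then $t-s\ge ct$ and
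$\|g'_{\sigma^2(t-s)}\|_\infty\le C/t$. By \eqref{mom} and \eqref{kernel},
the first term of $\Theta$ equals
$b\,g_{\sigma^2(t-s)}(x_{s,t})+O(t^{-9/10})$. Write $s=\theta t(1+h)$, so
that $|h|\le Ct^{-2/5}$ and $x_{s,t}=bth$. Then
\[
b\,g_{\sigma^2(t-s)}(x_{s,t})=t^{-1}g_{(1+O(h))a/t}(h),\qquad
H(s,t)=t^{-1}g_{a/t}\big(h(1+O(h))\big).
\]
These differ by at most $Ct^{-1/2}|h|(1+th^2)e^{-cth^2}\le C/t$.

If $s\in J_t$ and $q=1$, we expand the Gaussian in \eqref{kernel} to first
order in $z$. By \eqref{mom}, the first term of $\Theta$ equals
\[
-\frac{\sigma^2}{2}g'_{\sigma^2(t-s)}(\lambda s-\log|y|)+O(t^{-3/2})
=-\frac{\sigma^2}{2}g'_{\sigma^2t}(\lambda s)+O(t^{1/10-3/2}+st^{-2}).
\]
This is $H(s,t)+O(t^{-7/5})$.

We have shown that $\Theta^*\le C\eta_t$ on $J_t$, and that
$\Theta^*+H\le C\exp(-ct^{1/5})$ outside $J_t$. The assertion follows from
\eqref{exact} and Lemmas~\ref{lem:growth} and~\ref{lem:loc}.
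\end{proof}

\subsection{The initial term}

Write $\tau=\log t$. In (B), let $\tau_0=\log t_0$ and
\[
\Delta^\eps=\E\big[W_0(z_{\sgn W_0}-\log|W_0|)\big],
\]
where $z_\pm$ are formed with $F=\omega$. We have
$z_+-z_-=\int_0^\infty(\omega(y)-\omega(-y))\,dy/y$. Together with
$W_0=\xi_i+O(\eps)$ and $x_\infty\to x_0$, this gives
$\Delta^\eps\to\Delta_i$ as $\eps\to0$.

For $q<1$ and $n\ge1$, define
\begin{equation}\label{fn}
\tau_n=\tau_0+n\ell,\qquad V_n=a\sum_{j=1}^ne^{-\tau_j},\qquad
f_n(\tau)=-\frac{2\Delta^\eps}{\sigma^2t_0}\,g'_{V_n}(\tau-\tau_n).
\end{equation}
All $V_n$ are comparable to $1/t_0$, so
$|f_n(\tau)|\le Ce^{-ct_0(\tau-\tau_n)^2}$. For $q=1$, define
\[
\phi(z)=-\frac{d}{dz}\,g_{\sigma^2e^z}(\lambda)
=-\frac{\sigma^2}{2}e^zg''_{\sigma^2e^z}(\lambda),
\]
which satisfies $|\phi(z)|\le Ce^{-|z|/2}$.

\begin{lemma}[Estimate of the initial term]\label{lem:init}
In (A), $tI(t)=O(t^{-1/2})$. In (B),
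\[
tI(t)=f_1(\tau)+O(t^{-1/2})\quad\text{if }q<1,\qquad
t_0\,tI(t)=\Delta^\eps\phi(\tau-2\tau_0)+O(t^{-1/4})\quad\text{if }q=1.
\]
\end{lemma}

\begin{proof}
Consider (A). If $q<1$, the bound $|G(y)|\le C|y|^q$ gives
$|I(t)|\le Ce^{(\lambda-\gamma)t}$, and
$\gamma-\lambda=\sigma^2(1-q)^2/2>0$. If $q=1$, then $x_{0,t}=0$ and
$\int n^\pm=0$. Since $g_{\sigma^2t}(x)=g_{\sigma^2t}(0)+O(x^2t^{-3/2})$,
formula \eqref{kernel} gives $I(t)=O(t^{-3/2})$.

Consider (B), and suppose first that $t_0\notin J_t$. Let
$\eta=\frac12t^{-2/5}\sgn x_{t_0,t}$. Using $|n^\pm(z)|\le Ce^{\eta z}$ in
\eqref{kernel}, we obtain
\[
|I(t)|\le C\,\E|W_0|^{1+\eta}\exp\big(-\eta x_{t_0,t}+\eta^2\sigma^2t/2\big)
\le C\exp(-ct^{1/5}).
\]
The proposed main terms are also $O(t^{-1/2})$ in this range. For $q<1$
this follows from $|\tau-\tau_1|\ge ct^{-2/5}$ and the bound on $f_1$,
treating $|\tau-\tau_1|\le1$ and $|\tau-\tau_1|>1$ separately. For $q=1$
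it follows from $e^{2\tau_0-\tau}\ge t^{1/5}$ and the formula for $\phi$.

Now let $t_0\in J_t$, so that $V:=\sigma^2(t-t_0)$ is comparable to $t$.
We expand $g_V$ in \eqref{kernel} about $x_{t_0,t}$, and use \eqref{mom},
$\E W_0=O(e^{-\lambda t_0})$, and
$\E[|W_0|(1+|\log|W_0||^3)]\le C$.

If $q<1$, then $t$ is comparable to $t_0$, and the first-order expansion
gives
\[
I(t)=b\Delta^\eps g_V'(x_{t_0,t})+O(t^{-3/2}).
\]
With $h=\tau-\tau_1=O(t^{-2/5})$, rescaling the Gaussian shows that
\[
tb\,g_V'(x_{t_0,t})=-\frac{2e^h}{\sigma^2t_0}\,g'_{V_1(1+O(h))}(e^h-1).
\]
This differs from $-2(\sigma^2t_0)^{-1}g'_{V_1}(h)$ by at most
$C|h|(1+t_0h^2)^2e^{-ct_0h^2}\le Ct^{-1/2}$.

If $q=1$, then $t_0\le t^{3/5}$, and the second-order expansion gives
\[
I(t)=-\frac{\sigma^2}{2}\Delta^\eps g_V''(\lambda t_0)
+O(\eps t_0t^{-3/2}+t^{-2}).
\]
Replacing $V$ by $\sigma^2t$ costs $O(t_0t^{-5/2})$. After multiplication
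by $t_0t$, the main term becomes $\Delta^\eps\phi(\tau-2\tau_0)$, and all
errors are $O(t^{-3/10})$.
\end{proof}

\section{Periodic limits and nonvanishing}\label{sec5}

For $q<1$, the delay equation in logarithmic time involves the operator
\[
Sf(\tau)=\int_\R f(\tau-\ell+h)\,g_{ae^{-\tau}}(h)\,dh .
\]
It shifts by $\ell$ and smooths slightly. The variances are summable along
$\tau,\tau+\ell,\tau+2\ell,\dots$, which is why oscillations can survive.

\begin{lemma}[Periodic limit]\label{lem:per}
Let $f:\R\to\R$ be bounded and measurable, and continuous for large
$\tau$. If $f(\tau)=Sf(\tau)+O(e^{-\tau/4})$ as $\tau\to\infty$, then
$f(\tau)=P(\tau)+O(\tau e^{-\tau/8})$ for a continuous $\ell$-periodic
function $P$.
\end{lemma}

\begin{proof}
Let $d_h=f(\cdot+h)-f$ with $|h|\le1$. We use the inequalities
\[
\|g_V-g_{V'}\|_{L^1}\le C|\log(V/V')|,\qquad
\|g_V(\cdot+h)-g_V\|_{L^1}\le C|h|V^{-1/2},
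\]
and the fact that $g_{ae^{-\tau}}$ has mass $O(e^{-\tau})$ outside
$[-\ell/2,\ell/2]$. For large $\tau$, they give
\begin{align}
|d_h(\tau)|&\le C\big(|h|e^{\tau/2}+e^{-\tau/4}\big),\label{d1}\\
|d_h(\tau)|&\le\sup_{[\tau-3\ell/2,\,\tau-\ell/2]}|d_h|
+C\big(|h|+e^{-\tau/4}\big).\label{d2}
\end{align}
Apply \eqref{d1} on $[\tau/2-3\ell/2,\tau/2]$. Then apply \eqref{d2} on
$O(\tau)$ consecutive intervals of length $\ell/2$, until $\tau$ is
reached. The result is
\[
|d_h(\tau)|\le C\tau\big(|h|e^{\tau/4}+e^{-\tau/8}\big).
\]
This also holds for $|h|>1$, since $f$ is bounded. Consequently,
\[
f(\tau+\ell)-f(\tau)=\int d_h(\tau)\,g_{ae^{-\tau-\ell}}(h)\,dh
+O(e^{-\tau/4})=O(\tau e^{-\tau/8}).
\]
Hence $P(\tau)=\lim_nf(\tau+n\ell)$ exists locally uniformly and has the
stated properties.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm2}.}
The theorem concerns (A). For later use, we construct $P_i$ in (B) as
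well.

\medskip\noindent\textbf{The velocity for $q<1$.}
Let $f(\tau)=e^\tau u(e^\tau)$ and $F_*(t)=\sup_{s\le t}s|u(s)|$. We have
$t\int_0^\infty H(s,t)\,ds/s=1$, and $J_t\subset[\theta t/2,\theta't]$ for
large $t$. Thus \eqref{delay} implies
\[
t|u(t)|\le t|I(t)|+(1+Ct^{-3/10})F_*(\theta't)+Ct^{-2}.
\]
Apply this on successive intervals $[s_n,s_{n+1}]$ with
$s_{n+1}=s_n/\theta'$. The product $\prod_n(1+Cs_n^{-3/10})$ is bounded.
By Lemma~\ref{lem:init}, so is $\sum_n\sup_{[s_n,s_{n+1}]}t|I(t)|$. Hence
$\|f\|_\infty\le C$. We may now extend the integral in \eqref{delay} to
$(0,\infty)$, and obtain
\begin{equation}\label{renew}
f(\tau)=tI(t)+Sf(\tau)+O(e^{-\tau/4}).
\end{equation}
Lemmas~\ref{lem:init} and~\ref{lem:per} give $tu(t)=P_i(\log t)+o(1)$.

\medskip\noindent\textbf{The mean of $P_i$ for $q<1$.}
In (A), take $F(y)=y\omega(y)$ in \eqref{duh} and multiply by
$e^{\lambda t}$. The left side tends to zero by Lemmas~\ref{lem:axes}
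and~\ref{lem:growth}. The initial term $\E[W_0\widetilde T_t\omega(W_0)]$
tends to zero by dominated convergence, since $b>0$. Therefore
\[
\int_0^tu(s)\,\E\,\widetilde T_{t-s}F'(e^{-\lambda s}W(s))\,ds\to0 .
\]
Let $\chi_+$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on
$[1,\infty)$. Apply Lemma~\ref{lem:loc} to
\[
\Theta(s,y)=\E F'\big(ye^{-x_{s,t}+\sigma B_{t-s}}\big)-\chi_+(s-\theta t).
\]
Since $F'$ is a Schwartz function with $F'(0)=1$, we have
$\Theta^*\le C\exp(-ct^{1/5})$ outside $J_t$. Also,
$\int_{J_t}|u|\le Ct^{-2/5}$. It follows that
\[
\int_{\tau-\ell}^\tau f(\tau')\,d\tau'=\int_{\theta t}^tu(s)\,ds\to0,
\]
and hence $\int_0^\ell P_i=0$.

\medskip\noindent\textbf{The velocity for $q=1$.}
Now let $K_0=\max\{1,t_0\}$ and $f(\tau)=K_0e^\tau u(e^\tau)$. Here
$t\int_0^\infty H(s,t)\,ds/s=\frac14$. For large $\tau$, \eqref{delay} and
Lemma~\ref{lem:init} give
\[
|f(\tau)|\le C+\big(\tfrac14+C\tau e^{-2\tau/5}\big)
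\sup_{\tau'\le3\tau/5}|f(\tau')| ,
\]
so again $\|f\|_\infty\le C$. Let $\zeta=\log(\sigma|B_1|/\lambda)$, and
define
\[
Q(\tau)=f(\tau)-\tfrac14\,\E f(\tau/2+\zeta),\qquad\tau\in\R .
\]
After a change of variables, \eqref{delay} reads
$Q(\tau)=K_0tI(t)+O(e^{-\tau/4})$.

In (A) we also have $|f(\tau)|\le Ce^\tau$, so $|Q(\tau)|\le Ce^{-|\tau|/4}$
on $\R$. In (B), $f$ vanishes before $\tau_0$. For $\tau<\tau_0$ this gives
$|Q(\tau)|\le C\PP(\zeta\ge\tau_0-\tau/2)\le Ce^{-\tau_0/2+\tau/4}$. Hence,
in (B),
\begin{equation}\label{Q}
Q(\tau)=\Delta^\eps\phi(\tau-2\tau_0)
+O\big(t_0^{-1/4}e^{-|\tau-\tau_0|/4}\big)\qquad\text{for all }\tau\in\R .
\end{equation}

We recover $f$ from $Q$ by random iteration, a standard device for
equations with rescaling \cite{BDM}. Let $\zeta^{(j)}$ be independent
copies of $\zeta$. For $0\le n\le\infty$, put
$\zeta_n=\sum_{0\le j<n}2^{-j}\zeta^{(j)}$ and $Q_n(x)=\E Q(x+\zeta_n)$.
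Since $f$ is bounded,
\[
\tau^2f(\tau)=\sum_{n\ge0}(2^{-n}\tau)^2Q_n(2^{-n}\tau).
\]
Jensen's inequality gives $\sup_n\E e^{|\zeta_n|/2}<\infty$. Thus
$|Q_n(x)|\le C'e^{-|x|/4}$, where $C'$ may depend on the solution but not
on $n$. Since $\zeta$ has a density, $Q_1$ is uniformly continuous, and so
$Q_n\to Q_\infty$ uniformly. Define
\begin{equation}\label{Pcrit}
P_i(\log\tau)=\sum_{n\in\mathbb Z}(2^{-n}\tau)^2Q_\infty(2^{-n}\tau),
\qquad\tau>0.
\end{equation}
This function is continuous and has period $\log2$. In both series, the
terms with $2^{-n}\tau>M$ have a uniformly small sum when $M$ is large. In
the other terms, $n\to\infty$ as $\tau\to\infty$, and the coefficients sum
to at most $2M^2$. Therefore $\tau^2f(\tau)-P_i(\log\tau)\to0$.

\medskip\noindent\textbf{The profile and the crossings.}
We have proved the first limit in \eqref{osc}. The second follows from
Lemma~\ref{lem:prof} with $\nu=\lambda$ and $\alpha(t)=P(\Upsilon(t))$,
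for which $\kappa=1$.

If $P_i(\tau_*)>0$, choose $s_n$ with $\Upsilon(s_n)=\tau_*+n\ell$. Then
$Y_i(s_n)/R(s_n)$ converges in law to a positive random variable, so
$M_i(s_n)\to1$. In particular, almost surely $Y_i(s_n)>0$ for infinitely
many $n$. The same argument at a negative value of $P_i$ gives the
remaining assertions.\qed

\medskip
It remains to show that the amplitudes are nonzero for concentrated data.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm3}.}
Consensus and $x_\infty\to x_0$ follow from Lemma~\ref{lem:stab}, since
initially $m=x_0+O(\eps^2)$ and $N_p=O(\eps)$.

\medskip\noindent\textbf{The case $1<q<2$.}
Take $t_0=0$. By \eqref{stab} with $p=q$, the integral in \eqref{Apm} is
$O(\eps^{2q-1})$. Hence $A_i^\pm=\eps^q(\E(\xi_i)_\pm^q+o(1))$. Since
$D_i^\pm$ is continuous, \eqref{alpha} gives
\[
\alpha_i=\sigma(q-1)^2(8\pi)^{-1/2}\,\eps^q(\Delta_i+o(1)),
\]
which proves (i).

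For (ii) we work in situation (B). Moving the initial time back to $0$
multiplies the function $P_i$ constructed above by a positive constant,
because $\Upsilon(t+t_0)-\Upsilon(t)\to0$. The constant is $\eps$ if $q<1$,
and $\eps/t_0$ if $q=1$. It therefore suffices to show that this function
takes both signs.

\medskip\noindent\textbf{The case $q<1$.}
We compare $f$ with $f^*=\sum_{n\ge1}f_n$, where $f_n$ is given by
\eqref{fn}. The function $f^*$ is uniformly bounded, and it is
$O(t_0^{-1/4})$ on $(-\infty,\tau_0)$. With $h=\tau-\tau_{n+1}$,
\[
Sf_n(\tau)=-\frac{2\Delta^\eps}{\sigma^2t_0}\,g'_{V_n+ae^{-\tau}}(h),\qquad
|V_n+ae^{-\tau}-V_{n+1}|\le ae^{-\tau}|h|e^{|h|}.
\]
For $\tau\ge\tau_0$ both variances are comparable to $1/t_0$. In this range
$|\partial_Vg_V'(h)|\le Ct_0^2e^{-ct_0h^2}$, and therefore
\[
|Sf_n(\tau)-f_{n+1}(\tau)|\le Ce^{-\tau}t_0|h|\,e^{|h|-ct_0h^2}.
\]
The sum over $n$ is at most $Ce^{-\tau}t_0^{1/2}\le Ce^{-\tau/2}$. Thus
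$f^*=f_1+Sf^*+O(e^{-\tau/2})$. Subtracting this from \eqref{renew} and
using Lemma~\ref{lem:init}, we find
\[
|(f-f^*)(\tau)|\le\sup_{\tau'\le\tau-\ell/2}|(f-f^*)(\tau')|+Ce^{-\tau/4},
\qquad\tau\ge\tau_0 .
\]
Induction over intervals of length $\ell/2$ gives
$\|f-f^*\|_\infty\le Ct_0^{-1/4}$.

The variances $V_n$ increase to $V_\infty=4/(\sigma^2\theta t_0)$.
Evaluating at $\tau_n\pm\sqrt{V_\infty}$ and letting $n\to\infty$, we obtain
\[
P_i\big(\tau_0\pm\sqrt{V_\infty}\big)
=\pm\frac{\theta\Delta^\eps}{\sqrt{8\pi e}}+O(t_0^{-1/4}).
\]
Since $\Delta^\eps\to\Delta_i\ne0$, these values have opposite signs for
small $\eps$.

\medskip\noindent\textbf{The case $q=1$.}
Fix $z\in\R$, take $\tau=2\tau_0+z$ in \eqref{Pcrit}, and divide by
$\tau^2$. By \eqref{Q},
\[
|Q_\infty(x)|\le Ce^{-|x-2\tau_0|/4}+Ct_0^{-1/4}e^{-|x-\tau_0|/4}.
\]
The sum of the terms with $n\ne0$ therefore tends to zero as $\eps\to0$.
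Using \eqref{Q} once more for the term $n=0$, we get
\[
\frac{P_i(\log(2\tau_0+z))}{(2\tau_0+z)^2}\longrightarrow
\Delta_i\,\E\phi(z+\zeta_\infty)
=-\Delta_i\,\frac{d}{dz}\,\E\,g_{\sigma^2e^{z+\zeta_\infty}}(\lambda).
\]
The last expectation is positive and tends to zero as $z\to\pm\infty$, so
its derivative takes both signs. Choosing one value of $z$ for each sign
shows that $P_i$ takes both signs for small $\eps$.\qed

\end{document}
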